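# On the Slowest Inhomogeneous Products of Stochastic Matrices and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for inhomogeneous products of stochastic matrices are usually obtained by cutting the product into blocks that are scrambling or have a positive column. In this work, the worst case is computed exactly, for every length of the product and for time-varying lower bounds $\beta_t$ on the nonzero entries. For $n\times n$ Sarymsakov matrices, the largest coefficient of ergodicity equals the probability that independent trials with success probabilities $\beta_t$ contain no run of $n-1$ successes. For irreducible matrices with positive diagonals and $\beta_t\le 1/n$, the same formula holds with run length $(n-1)/2$ when $n$ is odd, and an explicit signed recursion replaces it when $n$ is even. We deduce a necessary and sufficient condition on $\{\beta_t\}$ for ergodicity, and we find the most unbalanced absolute probability sequence. As an application, we obtain the exact worst-case consensus error of the decentralized subgradient method. We also show that stretching subgradients by the inverse self-weights costs one further power of $\beta_t$.

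## I. Introduction

In a multi-agent network with time-varying topology, each agent repeatedly replaces its state by a weighted average of the states it receives. The states then evolve through the truncated products $\Phi(s,k)=A(k)\cdots A(s)$ of row-stochastic matrices. An estimate of how quickly these products approach rank one underlies the analysis of consensus protocols and decentralized subgradient methods.

Xia *et al.* [1] study irreducible $n\times n$ matrices with positive diagonals whose nonzero entries are at least $\beta_t$, where $\beta_t$ may tend to zero. They pass from Sarymsakov matrices to scrambling matrices, and then to matrices with a positive column. This takes blocks of $B=(n-1)\lceil\log_2n\rceil$ factors. It yields ergodicity, together with an explicit bound on the distance of $\Phi(s,k)$ from its limit, when $\beta_t$ is at least of order $t^{-\lambda/B}$ for some $\lambda<1$.

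This leads to the following question. *Given $\beta_s,\dots,\beta_k$, which admissible product is the farthest from rank one, and how far is it?* The graphs, the weights and the roles of the agents may all change at every step. Nevertheless, the answer is an explicit formula. Our contributions are as follows.

- For Sarymsakov matrices, and for rooted matrices with positive diagonals, we identify the worst-case coefficient of ergodicity with a success-run probability (Theorem 1).
- For the matrices of [1] with $\beta_t\le1/n$, we determine the worst case for every $n\ge3$ (Theorem 2). The answer depends on the parity of $n$. In both theorems, one sequence is extremal for all $s\le k$ at once.
- We show that ergodicity is guaranteed exactly when $\sum_t\beta_t\cdots\beta_{t+r-1}=\infty$, and we find the leading constant of the rate (Theorem 3). Here $r=n-1$ in the first case and $r=\lfloor n/2\rfloor$ in the second.
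- We find an absolute probability sequence that majorizes all the others (Theorem 4).
- We derive sharp consensus bounds for the projected subgradient method, with and without the stretches introduced in [1] (Theorem 5 and Corollary 2).

Section II discusses earlier work. Section III contains the results on matrix products, and Section IV applies them to subgradient methods. Section V gives a numerical example, and Section VI concludes.

## II. Related Works

The study of inhomogeneous products goes back to Hajnal [2], Wolfowitz [3] and Sarymsakov [4]. A product of $n-1$ Sarymsakov matrices is scrambling [5]. Rates for rooted graphs with self-loops appear in [6], [7]. With a constant lower bound $\beta$, the scrambling property bounds the coefficient of ergodicity of $k$ factors by $(1-\beta^{n-1})^{\lfloor k/(n-1)\rfloor}$. For irreducible matrices with positive diagonals, an elementary count of row supports replaces $n-1$ by $\lfloor n/2\rfloor$, and we claim no novelty for that count. Larger classes of matrices are treated in [8], [9], and the problem of determining rates has recently been taken up again in [10]. Rates in terms of the absolute probability sequence are given in [11], and vanishing weights also arise in social learning [12].

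The closest earlier result is due to Angeli and Bliman [13]. They prescribe lower bounds on the influence between layers of agents defined by a spanning tree, and obtain a tight contraction rate as the spectral radius of a small nonnegative matrix. We also use a comparison matrix, but no layers are prescribed, and our formulas are exact at every finite horizon.

Two of our devices have precedents. Sorting the states is used for doubly stochastic matrices in [14]. Joined stars with cyclically shifted labels give exponentially slow examples in [15], and our extremal sequences are directed relatives of those examples. To our knowledge, the exact worst case was not known for any of the three classes below.

## III. Theoretical Results on Worst-Case Products of Stochastic Matrices

Throughout, $n\ge3$ and $m=\lfloor n/2\rfloor$. The entries of $x\in\mathbb R^n$ in decreasing order are $x_{[1]}\ge\dots\ge x_{[n]}$, and they form the vector $x^\downarrow$. We write $\operatorname{osc}(x)=x_{[1]}-x_{[n]}$, and $e_j$ is the $j$th unit row vector. Empty products equal the identity. The coefficient of ergodicity of a stochastic matrix $P$ is
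$$\tau(P)=\max\{\operatorname{osc}(Px):\operatorname{osc}(x)\le1\}.$$
It equals half the largest $\ell_1$ distance between two rows of $P$.

A sequence $\{A(t)\}_{t\ge0}$ is *ergodic* if, for every $s$, $\Phi(s,k)$ converges to a matrix with equal rows. This is equivalent to $\tau(\Phi(s,k))\to0$ for every $s$ [16]. An *absolute probability sequence* consists of stochastic row vectors with $\pi(t)=\pi(t+1)A(t)$. Since $\pi(s)$ is a convex combination of the rows of $\Phi(s,k)$,
$$\tfrac1n\,\tau(\Phi(s,k))\le\max_{i,j}|\Phi_{ij}(s,k)-\pi_j(s)|\le\tau(\Phi(s,k)).\tag{1}$$

**Definition 1.** For a set $S$ of rows, let $F_A(S)=\{j:A_{ij}>0\text{ for some }i\in S\}$. The matrix $A$ is *Sarymsakov* if, for all disjoint nonempty $S$ and $S'$, either $F_A(S)\cap F_A(S')\ne\emptyset$ or $|F_A(S)|+|F_A(S')|>|S|+|S'|$. It is *expanding* (fully indecomposable) if $|F_A(S)|>|S|$ for every nonempty proper $S$.

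If the diagonal is positive, then $F_A(S)\supseteq S$, with equality exactly when $S$ is closed. In that case, expanding means irreducible. Sarymsakov then means *rooted*, that is, having no two disjoint nonempty closed sets.

**Definition 2.** Among the stochastic matrices whose nonzero entries are at least $\beta$, let

- $\mathcal S(\beta)$ be the Sarymsakov matrices;
- $\mathcal R(\beta)$ be the rooted matrices with positive diagonal;
- $\mathcal I(\beta)$ be the irreducible matrices with positive diagonal.

Thus $\mathcal I(\beta)\subset\mathcal R(\beta)\subset\mathcal S(\beta)$. For each class $\mathcal C$, define
$$\Gamma_{\mathcal C}(s,k)=\sup\{\tau(\Phi(s,k)):A(t)\in\mathcal C(\beta_t)\text{ for }s\le t\le k\}.$$

**Assumption 1.** We have $0<\beta_t\le1/2$ for the classes $\mathcal S$ and $\mathcal R$, and $0<\beta_t\le1/n$ for the class $\mathcal I$.

*Remark.* If $\beta>1/2$, every row has a single nonzero entry. The range $\beta\le1/n$ covers equal-neighbor averaging and the tail of every vanishing sequence.

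We will repeatedly use the fact that $A_{il}\ge\beta$ implies
$$(1-\beta)x_{[n]}+\beta x_l\le(Ax)_i\le(1-\beta)x_{[1]}+\beta x_l.\tag{2}$$

### A. Products of Sarymsakov Matrices

Let $P_r(s,k)$ be the probability that independent trials with success probabilities $\beta_s,\dots,\beta_k$ contain no $r$ consecutive successes; see [17, Sec. XIII.7] for constant $\beta$. Define the nonnegative $r\times r$ matrix $R_r(\beta)$ by
$$(R_r(\beta)d)_a=(1-\beta)d_1+\beta d_{a+1},\qquad 1\le a\le r,\quad d_{r+1}:=0.$$
Read the trials from $k$ down to $s$, and let state $a$ mean that the current run has length $a-1$. Then
$$P_r(s,k)=e_1R_r(\beta_k)\cdots R_r(\beta_s)\mathbf 1.\tag{3}$$

The first lemma produces positive diagonals by relabeling the agents.

**Lemma 1.** *Let $M(t)$ be stochastic with nonzero entries at least $\beta_t$. Let $\sigma$ be a permutation with $M_{i,\sigma(i)}(t)>0$ for all $i$ and $t$, and put*
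$$A_{\sigma^{t+1}(i),\,\sigma^t(j)}(t)=M_{ij}(t).$$
*Then $A(t)\in\mathcal R(\beta_t)$ if $M(t)$ is Sarymsakov, and $A(t)\in\mathcal I(\beta_t)$ if $M(t)$ is expanding. Moreover, $\Phi(s,k)$ is $M(k)\cdots M(s)$ with its rows and columns permuted.*

*Proof.* The diagonal entries of $A(t)$ are the numbers $M_{i,\sigma(i)}(t)$. Both properties of Definition 1 are invariant under separate permutations of rows and columns. The intermediate permutations cancel in the product. ∎

We say that agent $\sigma^t(i)$ occupies *position* $i$ at time $t$.

For the upper bound we follow $n-1$ gaps between order statistics. For $1\le j<n$, let
$$G_j(x)=\max\{x_{[a]}-x_{[n+1-b]}:a,b\ge1,\ a+b=j+1\},$$
and put $G_n(x)=0$. Then $\operatorname{osc}(x)=G_1(x)\ge G_2(x)\ge\dots\ge G_n(x)=0$.

**Lemma 2.** *If $A\in\mathcal S(\beta)$ and $1\le j<n$, then*
$$G_j(Ax)\le(1-\beta)G_1(x)+\beta G_{j+1}(x).$$

*Proof.* Let $y=Ax$ and $a+b=j+1$. Choose disjoint sets $S$ and $S'$ that index $a$ largest and $b$ smallest entries of $y$. Let $l$ minimize $x_l$ over $F_A(S)$, and let $l'$ maximize $x_{l'}$ over $F_A(S')$. Applying (2) to one row of $S$ and one row of $S'$ gives
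$$y_{[a]}-y_{[n+1-b]}\le(1-\beta)G_1(x)+\beta(x_l-x_{l'}).$$
If $F_A(S)$ and $F_A(S')$ meet, then $x_l-x_{l'}\le0\le G_{j+1}(x)$. Otherwise their sizes $a'$ and $b'$ satisfy $j+2\le a'+b'\le n$, and
$$x_l-x_{l'}\le x_{[a']}-x_{[n+1-b']}\le G_{a'+b'-1}(x)\le G_{j+1}(x).\qquad∎$$

**Theorem 1.** *Under Assumption 1,*
$$\Gamma_{\mathcal S}(s,k)=\Gamma_{\mathcal R}(s,k)=P_{n-1}(s,k).$$
*One sequence $A(t)\in\mathcal R(\beta_t)$ attains this value for all $s\le k$. It also attains the upper bound in (1).*

*Proof.* Write $G=(G_1,\dots,G_{n-1})^T$. Lemma 2 states that $G(Ax)\le R_{n-1}(\beta)G(x)$ entrywise. Since $R_{n-1}(\beta)$ is nonnegative and $G(x)\le\operatorname{osc}(x)\mathbf 1$, iteration and (3) give $\Gamma_{\mathcal S}\le P_{n-1}$.

Conversely, let $M(\beta)$ have rows $(1-\beta)e_1+\beta e_{i+1}$ for $i<n$, and last row $e_n$. Suppose two nonempty sets of rows have disjoint images under $F_M$. Then one of them is $\{n\}$, and the other, say $S$, satisfies $|F_M(S)|=|S|+1$. Hence $M(\beta)$ is Sarymsakov.

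Apply Lemma 1 to $M(\beta_t)$ with $\sigma=(1\,2\cdots n-1)$. On vectors with $x_n=0$, the matrix $M(\beta)$ acts as $R_{n-1}(\beta)$. So $M(\beta_k)\cdots M(\beta_s)$ maps $(1,\dots,1,0)^T$ to a vector with first entry $P_{n-1}(s,k)$ and last entry $0$. This proves equality.

Finally, $\pi(t)=e_n$ is an absolute probability sequence, and column $n$ of $\Phi(s,k)$ contains the entry $1-P_{n-1}(s,k)$. This gives equality on the right of (1). ∎

### B. Products of Irreducible Matrices

For this class, the upper and lower order statistics can be treated separately. Put $D_a(x)=x_{[a]}-x_{[n+1-a]}$. Then $D_1\ge\dots\ge D_m\ge0$. Also $D_{m+1}=0$ for odd $n$, and $D_{m+1}=-D_m$ for even $n$.

**Lemma 3.** *Let $A\in\mathcal I(\beta)$ and $y=Ax$. For $1\le a<n$,*
$$y_{[a]}\le(1-\beta)x_{[1]}+\beta x_{[a+1]},\tag{4}$$
$$D_a(y)\le(1-\beta)D_1(x)+\beta D_{a+1}(x).\tag{5}$$
*In addition, every column of $A$ has at least two nonzero entries.*

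*Proof.* Let $S$ index $a$ largest entries of $y$. Since $|F_A(S)|\ge a+1$, some row of $S$ has a nonzero entry in a column $l$ with $x_l\le x_{[a+1]}$. Now (2) gives (4). Adding (4) for $x$ and for $-x$ gives (5). Every column has a nonzero diagonal entry, and by irreducibility it has another nonzero entry. ∎

For odd $n$, all the inequalities (5) with $a\le m$ can be tight together, because the middle row can supply the entries that irreducibility requires. For even $n$ there is no middle row, and those entries have a cost. To express it, let $Q_m(\beta)$ agree with $R_m(\beta)$ in its first $m-1$ rows, and let
$$(Q_m(\beta)d)_m=(1-(m-1)\beta)d_1+\beta(d_2+\dots+d_{m-1})-\beta d_m.$$

This matrix has a negative entry, so entrywise comparisons cannot be iterated. We use instead the cone $\mathcal K$ of row vectors with $c_1\ge\dots\ge c_m\ge0$, and the truncated gaps
$$\widetilde D_a(x)=\max\{D_a(x),D_1(x)/2\},\qquad1\le a\le m.$$

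**Lemma 4.** *Let $n=2m$, $\beta\le1/n$ and $c\in\mathcal K$. Then $cQ_m(\beta)\in\mathcal K$, and every $A\in\mathcal I(\beta)$ satisfies*
$$c\,\widetilde D(Ax)\le c\,Q_m(\beta)\widetilde D(x).\tag{6}$$

*Proof.* Write $Q=Q_m(\beta)$. Direct multiplication gives
$$\begin{aligned}(cQ)_1&=(1-\beta)\textstyle\sum_{a<m}c_a+(1-(m-1)\beta)c_m,\\(cQ)_a&=\beta(c_{a-1}+c_m)\quad(1<a<m),\\(cQ)_m&=\beta(c_{m-1}-c_m).\end{aligned}\tag{7}$$
The first entry is at least $\beta(c_1+c_m)$, so $cQ\in\mathcal K$.

Let $y=Ax$, $d=\widetilde D(x)$ and $z=Qd$. By (5),
$$D_a(y)\le z_a\qquad(a<m).\tag{8}$$
We next prove that
$$\sum_{a\le m}D_a(y)\le\sum_{a\le m}z_a.\tag{9}$$

Subtract a constant from $x$ so that $x_{[1]}=h=-x_{[n]}$, where $h=d_1/2$. Let $S$ index $m$ largest entries of $y$, and let $S'$ be its complement. The left side of (9) equals $nh-\sum_lw_l$, where
$$w_l=(h-x_l)\sum_{i\in S}A_{il}+(h+x_l)\sum_{i\in S'}A_{il}.$$
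Each column has at least two nonzero entries. Therefore:

- $w_l\ge2\beta h$ if $l\in F_A(S)\cap F_A(S')$;
- $w_l\ge2\beta(h-x_l)$ if $l\notin F_A(S')$;
- $w_l\ge2\beta(h+x_l)$ if $l\notin F_A(S)$.

Since $A$ is expanding, each of the last two cases covers at most $m-1$ columns. With $u^+=\max\{u,0\}$, it follows that
$$\sum_lw_l\ge2\beta nh-2\beta\sum_{a<m}\left[(x_{[a]})^++(-x_{[n+1-a]})^+\right].$$
The bracket equals $D_a(x)$ if both of its terms are positive, and it is at most $h$ otherwise. In either case it is at most $d_a$. Hence
$$\sum_{a\le m}D_a(y)\le m(1-2\beta)d_1+2\beta\sum_{a<m}d_a.$$
Summing the rows of $Q$ shows that the right side equals $\sum_az_a$. This proves (9).

It remains to handle the truncation. Since $d_1/2\le d_a\le d_1$, we have $z_a\ge(1-\beta)d_1$ for $a<m$, and $z_m\ge(1-(m+2)\beta/2)d_1$. Because $\beta\le1/(2m)\le1/(m+2)$, every $z_a$ is at least $d_1/2\ge D_1(y)/2$. So (8) holds with $\widetilde D_a(y)$ in place of $D_a(y)$.

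The same is true of (9). Indeed, if $D_m(y)\ge D_1(y)/2$, then $\widetilde D(y)=D(y)$. Otherwise $\widetilde D_m(y)=D_1(y)/2\le z_m$, and the inequality holds term by term. Multiplying the truncated form of (8) by $c_a-c_m$, multiplying that of (9) by $c_m$, and adding gives (6). ∎

**Theorem 2.** *Under Assumption 1,*
$$\Gamma_{\mathcal I}(s,k)=\begin{cases}P_m(s,k),&n=2m+1,\\ e_1Q_m(\beta_k)\cdots Q_m(\beta_s)\mathbf 1,&n=2m.\end{cases}$$
*One sequence $A(t)\in\mathcal I(\beta_t)$ attains this value for all $s\le k$. For both parities, $\Gamma_{\mathcal I}(s,k)\le P_m(s,k)$.*

*Proof.* **Upper bounds.** Since $D_{m+1}\le0$, inequality (5) gives $D(Ax)\le R_m(\beta)D(x)$ for $D=(D_1,\dots,D_m)^T$. Thus $\Gamma_{\mathcal I}\le P_m$.

For even $n$, apply (6) first with $c=e_1$, then with $c=e_1Q_m(\beta_k)$, and so on. This gives
$$\operatorname{osc}(\Phi(s,k)x)\le e_1Q_m(\beta_k)\cdots Q_m(\beta_s)\widetilde D(x).$$
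The row vector multiplying $\widetilde D(x)$ is nonnegative, and $\widetilde D(x)\le\operatorname{osc}(x)\mathbf 1$. The claimed upper bound follows.

**Extremal matrices.** Write $\bar i=n+1-i$. We construct $M=M(\beta)$ with $M_{\bar i\bar j}=M_{ij}$, so it suffices to specify the upper rows.

For odd $n$, let row $i\le m$ be $(1-\beta)e_1+\beta e_{i+1}$, and let all entries of the middle row be $1/n$. A set containing the middle row has full image. The supports of the other rows are the distinct edges of a tree, formed by two stars with centers $1$ and $n$ that share the leaf $m+1$. Any $j\ge1$ edges of a tree cover at least $j+1$ vertices. Hence $M$ is expanding.

For even $n$, use the same rows for $i<m$, and let row $m$ be
$$(1-(m-1)\beta)e_1+\beta(e_2+\dots+e_{m-1})+\beta e_{m+1}.$$
A set containing both $m$ and $m+1$ has full image. For any other nonempty set $S$, we may assume by symmetry that $m+1\notin S$. Split $S$ into $S_1\subseteq\{1,\dots,m\}$ and $S_2\subseteq\{m+2,\dots,n\}$.

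Each nonempty part has an image larger than itself. For a part avoiding row $m$, the supports are edges of a star. If $m\in S_1$, then row $m$ already covers $m$ columns, and row $m-1$ adds column $m$ when $|S_1|=m$. The two images can share only column $m+1$. Hence $|F_M(S)|>|S|$, and $M$ is expanding.

In both cases the nonzero entries of $M$ are at least $\beta$. Apply Lemma 1, with $\sigma$ the product of the cycle $(1\,2\cdots m)$ and its mirror image.

The matrix $M$ preserves antisymmetric vectors, that is, those with $x_{\bar i}=-x_i$. It acts on their first $m$ entries as $R_m(\beta)$ for odd $n$, and as $Q_m(\beta)$ for even $n$. Start from the antisymmetric vector whose first $m$ entries equal $1/2$. After the product is applied, the first and last entries differ by exactly the claimed value. ∎

### C. Convergence under Vanishing Weights

The three formulas share the form $\Gamma(s,k)=e_1K(\beta_k)\cdots K(\beta_s)\mathbf 1$. The matrix $K$, its size $r$, and a constant $\nu$ are as follows.

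| Class | $K$ | $r$ | $\nu$ |
|---|---|---|---|
| $\mathcal S$, $\mathcal R$ | $R_{n-1}$ | $n-1$ | $1$ |
| $\mathcal I$, $n$ odd | $R_m$ | $m$ | $1$ |
| $\mathcal I$, $n$ even | $Q_m$ | $m$ | $2$ |

Put $b_t=\beta_t\beta_{t+1}\cdots\beta_{t+r-1}$ and $\Lambda(s,k)=\sum_{t=s}^{k-r+1}b_t$.

**Lemma 5.** *Under Assumption 1,*
$$1-2^r\Lambda(s,k)\le\Gamma(s,k)\le e^{-\Lambda(s,k)/r}.\tag{10}$$
*Moreover, as $\bar\beta=\max_{s\le t\le k}\beta_t$ tends to zero,*
$$-\ln\Gamma(s,k)=\nu\,(1+O(\bar\beta))\,\Lambda(s,k),\tag{11}$$
*where the implied constant depends only on $n$.*

*Proof.* Choose a residue class modulo $r$ that carries at least a fraction $1/r$ of $\Lambda$. The windows of length $r$ starting in this class are disjoint. Hence $\Gamma\le P_r\le\prod(1-b_t)\le e^{-\Lambda/r}$, with the product taken over that class.

For the other claims, fix $k$ and put $c(t)=e_1K(\beta_k)\cdots K(\beta_t)$, with $c(k+1)=e_1$. Let $\mu(t)=c(t)\mathbf 1=\Gamma(t,k)$. The vectors $c(t)$ are nonnegative. Since $K(\beta)\mathbf 1=\mathbf 1-\nu\beta e_r^T$,
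$$\mu(t)=\mu(t+1)-\nu\beta_tc_r(t+1).\tag{12}$$
For $2\le a\le r$, we have
$$c_a(t)=\beta_t\big(c_{a-1}(t+1)+\varepsilon_ac_r(t+1)\big)\le2\beta_tc_{a-1}(t+1).\tag{13}$$
Here $\varepsilon_a=0$ when $K=R_r$. When $K=Q_m$, we have $\varepsilon_a=\pm1$ by (7), and the inequality holds because $c(t+1)\in\mathcal K$.

Iterating (13) gives $c_r(t+1)=0$ for $t>k-r+1$, and otherwise
$$c_r(t+1)\le2^{r-1}\beta_{t+1}\cdots\beta_{t+r-1}\,\mu(t+r).\tag{14}$$
Summing (12) and using $\mu\le1$ proves the lower bound in (10).

Next, (12) and (13) show that $\mu(t)$ and $c_1(t)$ both equal $(1+O(\bar\beta))\mu(t+1)$. For $t\le k-r+1$, unrolling the equality in (13) gives
$$c_r(t+1)=\beta_{t+1}\cdots\beta_{t+r-1}c_1(t+r)+\sum_{j=1}^{r-1}\varepsilon_{r+1-j}\,\beta_{t+1}\cdots\beta_{t+j}\,c_r(t+j+1).$$
By (14), each term of the sum is $O(\bar\beta)\,\beta_{t+1}\cdots\beta_{t+r-1}\,\mu(t+1)$. Therefore
$$\mu(t)/\mu(t+1)=1-\nu b_t(1+O(\bar\beta)).$$
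Taking logarithms and summing over $t$ proves (11). ∎

**Theorem 3.** *Fix one of the three classes, and let Assumption 1 hold. Every sequence $A(t)\in\mathcal C(\beta_t)$ is ergodic if and only if*
$$\sum_t\beta_t\beta_{t+1}\cdots\beta_{t+r-1}=\infty.$$
*If this holds and $\beta_t\to0$, then $-\ln\Gamma(s,k)\sim\nu\Lambda(s,k)$ as $k\to\infty$, for every fixed $s$.*

*Proof.* If the series diverges, (10) gives $\Gamma(s,k)\to0$. If it converges, (10) gives $\Gamma(s,k)\ge1/2$ for some $s$ and all $k$. The extremal sequence of Theorem 1 or 2 is then not ergodic.

For the last claim, apply (11) from a late starting time. By (12), each earlier factor changes $\Gamma$ by a factor between $1/2$ and $1$. ∎

No monotonicity of $\beta_t$ is needed. For $\beta_t\sim\delta t^{-p}$, ergodicity is guaranteed exactly when $p\le1/r$. For $0<p<1/r$,
$$\Gamma(s,k)=\exp\left(-(1+o(1))\,\frac{\nu\delta^r}{1-pr}\,k^{1-pr}\right).$$

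**Corollary 1.** *If $\beta_t\equiv\beta$, then $\lim_k\Gamma(0,k)^{1/k}$ is the spectral radius $\rho$ of $K(\beta)$, and $1-\rho\sim\nu\beta^r$ as $\beta\to0$. When $K=R_r$, the number $\rho$ is the positive root of*
$$\lambda^r=(1-\beta)\sum_{j=0}^{r-1}\beta^j\lambda^{r-1-j}.$$

*Proof.* The formula for $\Gamma$ gives $\limsup_k\Gamma(0,k)^{1/k}\le\rho$. Conversely, $K$ is the restriction of the extremal matrix $M$ to an invariant subspace on which $\operatorname{osc}$ is a norm. Hence $\rho^{k+1}\le\tau(M^{k+1})=\Gamma(0,k)$.

The asymptotic relation follows from (11). The displayed equation says that the positive vector $((\beta/\lambda)^{a-1})_{a\le r}$ is a left eigenvector of $R_r(\beta)$ with eigenvalue $\lambda$. ∎

For small $\beta$, the block bound $(1-\beta^r)^{\lfloor k/r\rfloor}$ therefore underestimates the decay exponent by a factor of about $\nu r$.

### D. Range of the Absolute Probability Sequence

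The same method identifies the most unbalanced limit. Let $H(\beta)$ be the $n\times n$ matrix with rows $(1-\beta)e_1+\beta e_{i+1}$ for $i<n$, and last row $(1-(n-1)\beta,\beta,\dots,\beta)$. For $\beta\le1/n$, every entry of its first column is at least $1/n$. So $\{H(\beta_t)\}$ is ergodic, and we may define
$$\pi^*(s)=\lim_{k\to\infty}e_1H(\beta_k)\cdots H(\beta_s).$$

**Theorem 4.** *Let $A(t)\in\mathcal I(\beta_t)$ with $\beta_t\le1/n$. Every absolute probability sequence is majorized by $\pi^*$, in the sense that*
$$\sum_{i\in S}\pi_i(s)\le\pi_1^*(s)+\dots+\pi^*_{|S|}(s)\qquad\text{for all }S\text{ and }s.$$
*There is an admissible ergodic sequence for which every $\pi(s)$ is a permutation of $\pi^*(s)$.*

*Proof.* Let $A\in\mathcal I(\beta)$, $y=Ax$ and $z=H(\beta)x^\downarrow$. By (4), $y_{[a]}\le z_a$ for $a<n$. All column sums of $A$ are at least $2\beta$, so
$$\sum_iy_i\le nx_{[1]}-2\beta\sum_l(x_{[1]}-x_l)=\sum_az_a.$$
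Consequently $cy^\downarrow\le cH(\beta)x^\downarrow$ whenever $c_1\ge\dots\ge c_n\ge0$.

The vector $cH(\beta)$ is again nonnegative and nonincreasing. Indeed, its first entry is at least $\beta(c_1+c_n)$, and its $a$th entry is $\beta(c_{a-1}+c_n)$ for $a\ge2$. Iterating gives
$$\pi(s)x\le(\Phi(s,k)x)_{[1]}\le e_1H(\beta_k)\cdots H(\beta_s)x^\downarrow.$$
Take $x$ to be the indicator of $S$, and let $k\to\infty$.

Finally, $H(\beta)$ is expanding, since its last row is positive and the other supports are the edges of a star. Lemma 1 with $\sigma=(1\,2\cdots n)$ gives the required sequence. ∎

For constant $\beta$, solving $\pi^*=\pi^*H(\beta)$ shows that the least possible influence of an agent is
$$\pi_n^*=\frac{(1-\beta)\beta^{n-1}}{1-(\beta+\dots+\beta^{n-1})+(n-2)\beta^n}.$$

*Remark.* In [1], convergence of $\pi(k)$ to the uniform vector is stated under an additional hypothesis. It includes $1-\Phi_{ii}(k,k+N-1)\le\omega_k$ with $\sum_k\omega_k<\infty$. This forces $\Phi_{ii}(s,s+jN-1)>2/3$ for all $i$, all $j$ and all large $s$, which is incompatible with ergodicity. We do not impose that hypothesis.

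## IV. Application to Subgradient Methods

Let $n\ge4$, $A(k)\in\mathcal I(\beta_k)$ with $\beta_k\le1/n$, and $\Gamma=\Gamma_{\mathcal I}$. Agent $i$ holds a convex function $f_i$ whose subgradients have norm at most $L$. Starting in a closed convex set $\mathcal X$, the agents iterate
$$\mathbf x_{i,k+1}=\mathcal P_{\mathcal X}\Big[\sum_jA_{ij}(k)\mathbf x_{j,k}-\alpha_k\frac{\mathbf g_{i,k}}{A_{ii}(k)^\theta}\Big],\qquad\mathbf g_{i,k}\in\partial f_i(\mathbf x_{i,k}),$$
where $\mathcal P_{\mathcal X}$ is the Euclidean projection and $\alpha_k>0$. The choice $\theta=0$ gives the standard method, and $\theta=1$ gives the stretched method of [1]. We study the consensus error $\Delta_k=\max_{i,j}\|\mathbf x_{i,k}-\mathbf x_{j,k}\|$.

**Theorem 5.** *Put $w_t=\alpha_t\beta_t^{-\theta}$. Then*
$$\Delta_{k+1}\le E_k:=\Gamma(0,k)\Delta_0+2L\sum_{t=0}^kw_t\,\Gamma(t+1,k).$$
*For every $\Delta_0\ge0$ there is an instance on $\mathcal X=\mathbb R$ such that, for all $k$, $\Delta_{k+1}=E_k$ if $\theta=0$ and $\Delta_{k+1}\ge E_k/2$ if $\theta=1$.*

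*Proof.* The weighted average lies in $\mathcal X$, and projection is nonexpansive. So $\mathbf x_{i,t+1}$ differs from that average by at most $Lw_t$. Unroll the recursion, take inner products with an arbitrary unit vector, and apply the definition of $\Gamma$. This gives the upper bound.

For sharpness, use the extremal sequence of Theorem 2. Let $f_i(x)=-Lx$ for $i\le m$ and $f_{\bar i}=-f_i$; for odd $n$, the middle function is zero. The permutation $\sigma$ preserves both halves and commutes with $i\mapsto\bar i$. Hence antisymmetric states remain antisymmetric.

The states $d(t)$ in positions $1,\dots,m$ satisfy
$$d(t+1)=K(\beta_t)d(t)+L\alpha_tu(t),\qquad u_a(t)=M_{a,\sigma(a)}(\beta_t)^{-\theta}.$$
In the notation of Lemma 5,
$$d_1(k+1)=c(s)d(s)+L\sum_{t=s}^k\alpha_t\,c(t+1)u(t).\tag{15}$$

If $\theta=0$, then $c(t+1)u(t)=\Gamma(t+1,k)$. If $\theta=1$, then $u_1(t)=1/\beta_t$, because $\sigma(1)=2$. All entries in the first column of $K$ are at least $1/2$, so $c_1(t+1)\ge\Gamma(t+1,k)/2$. For both values of $\theta$, therefore,
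$$\alpha_t\,c(t+1)u(t)\ge\tfrac12w_t\,\Gamma(t+1,k).\tag{16}$$
Take $s=0$ and $d(0)=\frac12\Delta_0\mathbf 1$ in (15), and use $\Delta_{k+1}\ge2d_1(k+1)$. ∎

**Corollary 2.** *Let $\beta_k=\delta(k+1)^{-p}$ and $\alpha_k=(k+1)^{-q}$, where $0<\delta\le1/n$, $p>0$ and $0<q\le1$. Then $\Delta_k\to0$ for all admissible matrices, objectives and compact convex sets $\mathcal X$ if and only if*
$$q>p\,(\lfloor n/2\rfloor+\theta).$$

*Proof.* Suppose the inequality holds. Then $\sum_tb_t=\infty$ and $w_t/b_t\to0$. By the upper bound in (10), $\sum_{t\le k}b_t\Gamma(t+1,k)$ is bounded in $k$, and $\Gamma(t,k)\to0$ for each fixed $t$. Hence $E_k\to0$.

Suppose it fails. Then $w_t/b_t$ is bounded away from zero. Run the instance of Theorem 5 on $\mathcal X=[-1,1]$ from the zero state, and assume that $\Delta_k\to0$. The projection preserves antisymmetry, so all states tend to zero and the projection is eventually inactive.

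Let $[s,k]$ be a sufficiently late interval with $\sum_{t=s}^kb_t\le2^{-m-1}$. By (10), (15) and (16),
$$\Delta_{k+1}\ge-\Delta_s+\frac L2\sum_{t=s}^kw_t.$$
There are arbitrarily late intervals of this kind on which $\sum w_t$ exceeds a fixed positive constant. If $\sum_tb_t=\infty$, choose them with $\sum_{t=s}^k b_t\ge2^{-m-2}$. Otherwise use $\sum_tw_t=\infty$. This contradicts $\Delta_k\to0$. ∎

## V. Numerical Example

Take $n=6$, the network size used in [1], and $\beta=1/6$. For the irreducible class,
$$Q_3(1/6)=\frac16\begin{pmatrix}5&1&0\\5&0&1\\4&1&-1\end{pmatrix}.$$
The worst-case coefficients of products of one, two, three and four factors are $1$, $1$, $107/108$ and $319/324$. The number $6\rho$ is the largest root of $\lambda^3-4\lambda^2-11\lambda-4$, so $\rho\approx0.99312$. The table compares the contraction per step given by block bounds with the exact values.

| Estimate | Class | $1-\text{rate}$ |
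|---|---|---|
| Blocks of 15 factors, as in [1] | $\mathcal I$ | $1.4\times10^{-13}$ |
| Blocks of 5 factors | $\mathcal S$, $\mathcal R$ | $2.6\times10^{-5}$ |
| Exact (Theorem 1) | $\mathcal S$, $\mathcal R$ | $1.1\times10^{-4}$ |
| Blocks of 3 factors | $\mathcal I$ | $1.5\times10^{-3}$ |
| Exact (Theorem 2) | $\mathcal I$ | $6.9\times10^{-3}$ |

For weights of order $t^{-p}$, ergodicity is proved in [1] when $p<1/15$. The exact range is $p\le1/3$. With $\alpha_k=1/(k+1)$, consensus is guaranteed exactly when $p<1/3$ for the standard method, and exactly when $p<1/4$ for the stretched method.

## VI. Conclusion

We have computed the worst-case coefficient of ergodicity of truncated products for three standard classes of stochastic matrices, with time-varying lower bounds on the weights. The formulas determine how fast the weights may vanish and how large the consensus error of the subgradient method can be. The same method shows how unbalanced the absolute probability sequence can become. We have not determined the exact worst case for irreducible matrices with $\beta>1/n$, or for matrices whose diagonals obey a separate lower bound close to one.
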